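\documentclass[aps,prd,reprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pred}{\textnormal{\textsc{Predict}}}

\begin{document}

\title{Bayesian Deep Learning on Cayley Graphs Is BQP-Complete at the Edge of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Infinitely wide Bayesian neural networks are Gaussian processes whose covariance is built one layer at a time. Depending on the activation and the prior variances, this recursion is ordered, chaotic, or at the edge of chaos. We show that the three phases correspond to three complexity classes for graph convolutional networks on Cayley graphs of the symmetric group, with permuted copies of one vector as node features and contractive filters of bounded size. For every sufficiently regular activation with a nonzero mean or bias, prediction at inverse-polynomial noise and accuracy is in P in the ordered phase, BQP-complete at the edge of chaos, and PSPACE-complete in the chaotic phase. The ReLU activation without bias falls in the second case. The quantum algorithm applies all the nonlinear layers in time polynomial in the depth. Its input and output are classical, and it uses no oracle or quantum random access memory.
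\end{abstract}

\maketitle

\section{Introduction}

A Bayesian neural network returns an error bar with each prediction. At infinite width both are given by a Gaussian process (GP), whose covariance follows from a nonlinear recursion over the layers~\cite{neal,lee,matthews}. The slope $\chi$ of this recursion at perfect correlation determines what happens at large depth. Nearby inputs merge if $\chi<1$ and separate exponentially fast if $\chi>1$. Signals travel deepest at $\chi=1$, the \emph{edge of chaos}~\cite{poole,schoenholz}.

Zhao, Pozas-Kerstjens, Rebentrost and Wittek proposed running this recursion on a quantum computer, with the aim of training arbitrarily deep networks without quantum random access memory~\cite{zhao}. They approximate the final kernel by a polynomial in element-wise products. Its order is left unbounded, and composing one approximation per layer makes it exponential in the depth. Recent element-wise transforms likewise have a cost linear in the degree~\cite{rossi}. Nor is it clear that matrix inversion gives a large speedup. Kernel matrices of i.i.d.\ data are badly conditioned~\cite{lowe}, low-rank methods have classical counterparts~\cite{chia}, and the algorithm of Ref.~\cite{zlokapa} for deep tangent kernels assumes quantum access to the data. Classically hard kernels are known, but they are defined by quantum circuits~\cite{liu,jager}.

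In this paper we determine, for one family of classical networks, when the recursion can be run efficiently on a quantum computer and when a quantum computer is needed. The family consists of graph convolutional networks whose nodes are the permutations of $n$ items, with the correspondingly permuted copies of a vector $x\in\mathbb R^n$ as features. Under the assumptions of Section~\ref{sec:background}, estimating the posterior is
\begin{equation*}
\begin{array}{ll}
\text{in P} & \text{if } \chi<1,\\
\text{BQP-complete} & \text{if } \chi=1,\\
\text{PSPACE-complete}\quad & \text{if } \chi>1.
\end{array}
\end{equation*}
This is the content of Theorems~\ref{thm:upper}--\ref{thm:pspace}. For ReLU networks in this family it gives a superpolynomial quantum speedup, unless all of quantum computation can be simulated efficiently. Hardness holds with two training points, so it does not come from matrix inversion. It does not come from the input dimension either: without the activation, the network reduces to linear algebra in $\mathbb R^n$. The hardness results are worst-case and use filters with coefficients of both signs. They do not apply to fully connected networks, whose kernel entries are easy to compute.

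Several earlier ideas enter the proofs. The correlation map of an activation is a probability generating function~\cite{daniely}. This underlies classical random-feature schemes~\cite{features}, and Liang and Tran-Bach identified the three phases with those of a branching process~\cite{liang}. We combine that process with the observation, used in Ref.~\cite{zhao}, that element-wise products can be obtained from copies of a quantum state. The reductions borrow the encoding of qubits in representations of permutation groups~\cite{exchange}, nonlinear amplification~\cite{abrams}, postselection~\cite{aaronson}, and repeated doubling of a computation~\cite{savitch}. Related but different problems are quantum probabilistic modeling of permutations~\cite{belis} and the simulation of noisy nonlinear dynamics~\cite{bravyi}.

\section{Background}\label{sec:background}

We first describe the network and its GP (Section~\ref{sub:gp}), and then the phases and the computational task (Section~\ref{sub:phases}).

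\subsection{Gaussian processes and graph networks}\label{sub:gp}

The nodes are the elements of the symmetric group $S_n$, which may be thought of as rankings. We write $e$ for the identity and $\pi(g)$ for the permutation matrix of $g$. Node $g$ has features $\pi(g)x$, where $x\in\mathbb R^n$ is a unit vector.

A \emph{filter} is a formal sum $w=\sum_s w(s)s$ over $S_n$ with rational coefficients. We require that $\sum_s w(s)=1$ and that the convolution $z(g)\mapsto\sum_s w(s)z(gs)$ has operator norm at most one. The filter then has norm at most one in every orthogonal representation. Its \emph{size} is the number of nonzero coefficients, and it is \emph{orthogonal} if the convolution is. Averaging over a symmetric generating set gives the usual graph convolution~\cite{kipf} on a Cayley graph. Orthogonal filters were studied in Ref.~\cite{kiani} as a remedy for oversmoothing.

Given filters $w_1,\dots,w_L$, the network is $z^0(g)=W^0\pi(g)x$ and
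\begin{equation*}
z^l(g)=q_l^{-1/2}\sum_s w_l(s)\big[W^l\phi(z^{l-1}(gs))+b^l\big].
\end{equation*}
The parameters are independent centered Gaussians. The entries of $W^0$ have variance $1$, those of $W^l$ have variance $\sigma_w^2$ divided by the width, and the biases have variance $\sigma_b^2$. The scalar $q_l$ normalizes the layer to unit variance. For standard Gaussians $\xi,\xi'$ with correlation $c$, let
\begin{equation*}
f(c)=\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(\xi)\phi(\xi')]=\sum_{r\ge0}a_rc^r .
\end{equation*}
The coefficients $a_r$ are nonnegative~\cite{daniely}, and we scale the variances so that $f(1)=1$.

At infinite width, each channel of $z^l$ is a GP~\cite{lee,niu,epping} with covariance $k_l(g^{-1}g')$, where
\begin{equation}\label{eq:rec}
\begin{gathered}
k_0(g)=\langle x,\pi(g)x\rangle,\qquad k_l=q_l^{-1}C_{w_l}f(k_{l-1}),\\
(C_w\nu)(g)=\sum_{s,t}w(s)w(t)\,\nu(s^{-1}gt).
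\end{gathered}
\end{equation}
Here $f$ acts pointwise and $q_l$ is fixed by $k_l(e)=1$. We take Eq.~\eqref{eq:rec} as the definition of the prior.

We call a function on a finite group a \emph{kernel} if it has the form $\nu(g)=\langle\psi,g\psi\rangle$ for a vector $\psi$ in a real orthogonal representation. Equivalently, the matrix $\nu(g^{-1}g')$ is symmetric and positive semidefinite. A kernel is \emph{normalized} if $\nu(e)=1$. Products, nonnegative combinations and restrictions to subgroups of kernels are kernels. The map $C_w$ replaces $\psi$ by $w\psi$ and fixes constant functions. Hence $q_l\le1$, with equality for orthogonal filters.

\subsection{Order, chaos and prediction}\label{sub:phases}

The slope that defines the phases is $\chi=f'(1)=\sum_r ra_r$. Throughout, $f$ is fixed and \emph{admissible}, meaning that:
\begin{enumerate}
\item $a_0>0$, that is, $\sigma_b>0$ or $\mathbb E\phi(\xi)\ne0$;
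\item $A=\sum_r r^{1+\alpha}a_r$ is finite for some $\alpha\in(0,1]$;
\item $f(c)$ and $a_r$ can be computed to $b$ bits in time polynomial in $b$, $r$ and the length of $c$.
\end{enumerate}
Implicit constants and degrees of polynomials may depend on $f$. The ReLU activation without bias has~\cite{cho}
\begin{equation*}
f(\cos\theta)=[\sin\theta+(\pi-\theta)\cos\theta]/\pi .
\end{equation*}
It is admissible, since $a_0=1/\pi$ and $a_r=\mathcal O(r^{-5/2})$, and it has $\chi=1$. The activation $\cos\omega z+\sin\omega z$ gives $f(c)=e^{\omega^2(c-1)}$ and $\chi=\omega^2$, and so visits all three phases.

Put $F(t)=1-f(1-t)$ and $\lambda=1-a_0-a_1$. Note that $\lambda>0$ whenever $\chi\ge1$. For $t\in[0,1]$ we have
\begin{equation}\label{eq:basic}
\begin{gathered}
\chi-At^\alpha\le f'(1-t)\le\chi,\\
\chi t-At^{1+\alpha}\le F(t)\le\chi t-\lambda t^2 .
\end{gathered}
\end{equation}
These follow termwise from $1-(1-t)^{r-1}\le(rt)^\alpha$ for $r\ge1$ and $(1-t)^r-1+rt\ge t^2$ for $r\ge2$.

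Fix a constant $B\ge8$. An instance of $\Pred(f)$ lists a rational vector proportional to $x$, filters $w_1,\dots,w_L$ of size at most $B$, training nodes $g_1,\dots,g_M$ with labels $y\in[-1,1]^M$, and a test node $g_*$. It also gives the integers $1/\sigma^2$ and $1/\epsilon$ in unary, where $\sigma^2$ is the noise variance. With $K_{ij}=k_L(g_i^{-1}g_j)$ and $(k_*)_i=k_L(g_*^{-1}g_i)$, the task is to estimate
\begin{align*}
\bar z_*&=k_*^T(K+\sigma^2I)^{-1}y,\\
\mathbb V[z_*]&=1-k_*^T(K+\sigma^2I)^{-1}k_*
\end{align*}
to additive error $\epsilon$. Complexity classes refer to the promise problem of deciding whether one of these quantities is at least $\epsilon$ above or at least $\epsilon$ below a given threshold.

\section{Quantum Bayesian training at the edge of chaos}\label{sec:algorithm}

We represent the kernel of a layer by a quantum state in which the permutation $g$ has expectation value $k_l(g)$. Then $r$ copies of the state represent $k_l^r$, and a random number of copies, drawn with probabilities $a_r$, represents $f(k_l)$ exactly. The mean number of copies is $\chi$. The cost of a layer is therefore set by $\chi$, and not by the degree of a polynomial approximation. The remaining concern is that a filter which is not orthogonal succeeds only with probability about $q_l$.

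\subsection{The constant part of the kernel}

Write $f_l$ for the $l$-fold iterate of $f$, and let $\delta_l=1-f_l(0)$.

\begin{lemma}\label{lem:const}
For $l\ge1$, the function $k_l-(1-\delta_l)$ is a kernel, $q_l\ge1-\delta_l\ge a_0$, and $\delta_l\le\chi^l$. If $\chi=1$, then $\delta_l\le1/(1+\lambda l)$ and $\delta_l=\Omega(l^{-1/\alpha})$.
\end{lemma}

\begin{proof}
If $c\ge0$ and $k-c$ is a kernel, then expanding the powers of $c+(k-c)$ shows that $f(k)-f(c)$ is a kernel. By induction from $\delta_0=1$, the function $C_{w_l}f(k_{l-1})$ equals $1-\delta_l$ plus a kernel. Its value at $e$ is $q_l$, so $q_l\ge1-\delta_l\ge f(0)$. Dividing by $q_l\le1$ can only increase the constant.

Next, $\delta_{l+1}=F(\delta_l)\le\chi\delta_l$. If $\chi=1$, all $\delta_l$ are positive and Eq.~\eqref{eq:basic} gives $\delta_{l+1}^{-1}\ge\delta_l^{-1}+\lambda$. Once $A\delta_l^\alpha\le1/2$, it also gives $\delta_{l+1}^{-\alpha}\le\delta_l^{-\alpha}+2A$.
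\end{proof}

\subsection{Propagation through the layers}

\begin{lemma}\label{lem:quantum}
Let $\chi=1$, and allow filters of any size. A quantum algorithm estimates $k_L(g)$ to additive error $\epsilon$, with probability at least $2/3$, in time polynomial in the input length and $1/\epsilon$.
\end{lemma}

\begin{proof}
A register is a copy of $\mathbb C^n$. On $N$ registers let $\Pi(g)=\pi(g)^{\otimes N}$, which is the scalar $1$ if $N=0$, and extend $\Pi$ linearly to filters. Put $\gamma=1-1/(2L+2)$. The procedure \textsc{Prepare}$(0)$ returns one register in the state $\ket x$. For $l\ge1$, \textsc{Prepare}$(l)$ does the following.
\begin{enumerate}
\item Draw $r$ with probability $a_r$.
\item Run \textsc{Prepare}$(l-1)$ independently $r$ times, and collect all the returned registers.
\item Apply to them a measurement whose success outcome has Kraus operator $\gamma\Pi(w_l)$. On success, return them. On failure, discard them and go back to step 1.
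\end{enumerate}

Let $\rho_l$ be the output, a mixed state on a random number of registers. We claim that $\tr[\rho_l\Pi(g)]=k_l(g)$. This holds for $l=0$. If it holds for $l-1$, the expectation of $\Pi(g)$ after step 2 is $\sum_ra_rk_{l-1}(g)^r$. The unnormalized state after success then gives $\gamma^2C_{w_l}f(k_{l-1})(g)$. So an attempt succeeds with probability $\gamma^2q_l$, and normalizing proves the claim. A Hadamard test of $\Pi(g)$ on $\rho_L$ returns a sign with mean $k_L(g)$.

Charge one unit for each draw, each prepared register, and each register entering step 3. Let $N_l$ be the expected number of returned registers and $E_l$ the expected cost, so $N_0=E_0=1$. The attempts are i.i.d. Conditioning on success and using Wald's identity give, respectively,
\begin{equation*}
N_l\le\frac{\chi N_{l-1}}{\gamma^2q_l},\qquad
E_l=\frac{1+\chi E_{l-1}+\chi N_{l-1}}{\gamma^2q_l}.
\end{equation*}
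Put $\Lambda_l=\prod_{i\le l}(\gamma^2q_i)^{-1}$. Since $\chi=1$, induction yields $N_l\le\Lambda_l$ and $E_l\le(2l+1)\Lambda_l$. By Lemma~\ref{lem:const},
\begin{equation*}
\Lambda_L\le3\prod_{l\le L}\Big(1+\frac1{\lambda l}\Big)=\mathcal O(L^{1/\lambda}).
\end{equation*}
We abort a run, and output $0$, when its cost would exceed a budget $E^*=\mathcal O(L^{1+1/\lambda}/\epsilon)$. By Markov's inequality this shifts the mean by at most $\epsilon/4$. Only the $a_r$ with $r\le E^*$ are now needed, and it suffices to perform each operation with error $\eta=\Theta(\epsilon/E^*)$.

It remains to implement step 3. A linear combination of unitaries block-encodes $\Pi(w_l)/(2\|w_l\|_1)$, where $\|w_l\|_1$ lies between $1$ and the size of $w_l$. We then use uniform singular value amplification~\cite[Theorem 30]{gslw}. Given a block-encoding of $V$ with $\|V\|\le\gamma/G$, where $G>1$ and $1/2<\gamma<1$, it block-encodes $GV$ to error $\eta$ with $\mathcal O(\frac{G}{1-\gamma}\log\frac G\eta)$ calls. The circuit can be found in polynomial time~\cite{haah}. We take $G=2\gamma\|w_l\|_1$. Each run takes polynomial time, and averaging $\mathcal O(\epsilon^{-2})$ runs finishes the proof.
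\end{proof}

For ReLU the cost is much smaller than this general bound. There $t-F(t)=\Theta(t^{3/2})$, so $\delta_l=\mathcal O(l^{-2})$, the product $\Lambda_L$ is bounded, and $E_L=\mathcal O(L)$.

\begin{theorem}\label{thm:upper}
For every admissible $f$, $\Pred(f)$ is in PSPACE. It is in BQP if $\chi=1$, and in P if $\chi<1$.
\end{theorem}

\begin{proof}
Errors of at most $\epsilon'\le\sigma^2/(2M)$ in the entries of $K$ and $k_*$ change both predictors by $\mathcal O(M^2\epsilon'/\sigma^4)$. It therefore suffices to compute $\mathcal O(M^2)$ values of $k_L$ to inverse-polynomial accuracy $\epsilon'$. For $\chi=1$ we use Lemma~\ref{lem:quantum} and take medians of repeated estimates.

For any $\chi$, Eq.~\eqref{eq:rec} expresses $k_l(g)$ through at most $2B^2$ values of $k_{l-1}$. Since $q_l\ge a_0$, errors grow by at most a constant factor per layer. Depth-first evaluation with $\mathcal O(L+\log(1/\epsilon'))$ bits of precision uses polynomial space, and time $(2B^2)^L$ times a polynomial.

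Finally, Lemma~\ref{lem:const} gives $|1-k_L(g)|\le2\chi^L$. If $\chi<1$, either the estimate $1$ is accurate enough, or $L=\mathcal O(\log(1/\epsilon'))$ and the depth-first evaluation takes polynomial time.
\end{proof}

\section{Hardness of prediction}\label{sec:hard}

Both reductions keep the kernel close to the constant $1$. There the activation multiplies the deviation from $1$ by approximately $\chi$, while the filters act on it as quantum gates. At the edge of chaos the deviation decays only polynomially, so the output of a quantum circuit remains visible. In the chaotic phase an exponentially small deviation can be amplified until its square matters, which lets a computation be composed with itself.

All filters in this section are orthogonal, so $q_l=1$. A layer with filter $e$ is called \emph{idle}. If a filter is supported in a subgroup, the restriction of the new kernel to that subgroup depends only on the restriction of the old one. We therefore track restrictions only.

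\subsection{Qubits and the linear regime}

For a real function on a finite group with $\nu(g^{-1})=\nu(g)$, define $[\nu]=\nu-\nu(e)$ and
\begin{equation*}
\|\nu\|=\inf\{\nu_1(e)+\nu_2(e):\nu=\nu_1-\nu_2,\ \nu_i\text{ kernels}\}.
\end{equation*}
Directly from the definition, $|\nu(g)|\le\|\nu\|$, $\|[\nu]\|\le2\|\nu\|$ and $\|\nu\nu'\|\le\|\nu\|\|\nu'\|$. A kernel has norm $\nu(e)$. A linear map that sends kernels to kernels without increasing their value at $e$ is a contraction. For normalized kernels, $\|k^r-k'^r\|\le r\|k-k'\|$, and so
\begin{equation}\label{eq:lip}
\|f(k)-f(k')\|\le\chi\|k-k'\| .
\end{equation}

\begin{lemma}\label{lem:linear}
Let $\chi\ge1$. Let $\mathcal E_1,\dots,\mathcal E_T$ be linear maps that fix constants and send normalized kernels to normalized kernels, possibly on another group. Let $k$ be a normalized kernel, and let $k'$ be the result of applying $f,\mathcal E_1,\dots,f,\mathcal E_T$ in this order. For every kernel $\nu$ with $\chi^T\nu(e)\le1$,
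\begin{multline*}
\big\|k'-1-\chi^T[\mathcal E_T\cdots\mathcal E_1\nu]\big\|\\
\le\chi^T\|k-1-[\nu]\|+2AT\big(\chi^T\nu(e)\big)^{1+\alpha}.
\end{multline*}
\end{lemma}

\begin{proof}
Let $u$ be a normalized kernel and $0\le\delta\le1$. Then $f(1+\delta[u])=\sum_jb_ju^j$, where
\begin{equation*}
b_j=\sum_{r\ge j}a_r\binom rj\delta^j(1-\delta)^{r-j}.
\end{equation*}
These numbers satisfy $\sum_jb_j=1$, $\sum_jjb_j=\chi\delta$ and $b_1=\delta f'(1-\delta)$. Hence
\begin{equation*}
f(1+\delta[u])-1-\chi\delta[u]=\sum_{j\ge2}b_j(u^j-ju+j-1).
\end{equation*}
By Eq.~\eqref{eq:basic}, the norm of this is at most $2\sum_{j\ge2}jb_j\le2A\delta^{1+\alpha}$.

Compare the true kernel after $i$ steps with the normalized kernel $1+\chi^i[\mathcal E_i\cdots\mathcal E_1\nu]$. The maps $\mathcal E_i$ are contractions and commute with $[\,\cdot\,]$. By Eq.~\eqref{eq:lip}, the next step multiplies the distance by at most $\chi$ and adds at most $2A(\chi^i\nu(e))^{1+\alpha}$. Summing over the steps gives the claim.
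\end{proof}

A qubit occupies four positions. Let $Q\subset S_4$ be generated by $X=(13)(24)$ and $Z=(34)$. It has the central involution $\zeta=(12)(34)$. On the span of
\begin{equation*}
\ket0=(\mathbf e_1-\mathbf e_2)/\sqrt2,\qquad\ket1=(\mathbf e_3-\mathbf e_4)/\sqrt2,
\end{equation*}
the permutations $X$ and $Z$ act as the Pauli matrices of the same name, and $\zeta$ acts as $-1$. For $g\in Q^m$ let $\hat g$ be the resulting operator on $m$ qubits. A real density matrix $\rho$ defines the normalized kernel $u_\rho(g)=\tr(\rho\hat g)$.

For up to three commuting involutions $s_i$, the sum
\begin{equation}\label{eq:gate}
w=e-2\prod_i\frac{e-s_i}{2}
\end{equation}
is an orthogonal filter of size at most $8$. If the $s_i$ lie in $Q^m$, then $C_wu_\rho=u_{\hat w\rho\hat w^T}$. The choices $(X_1)$, $(Z_1,X_2)$, $(Z_1,Z_2)$ and $(Z_1,Z_2,X_3)$ give the NOT, CNOT, CZ and Toffoli gates. The choice $(X_1,X_2)$ gives the matrix with entries $\frac12(-1)^{(i_1+j_1)(i_2+j_2)}$, which equals $\mathrm{CZ}\cdot\mathrm{SWAP}\cdot(H\otimes H)\cdot\mathrm{CZ}$. With one spare qubit we thus obtain the Hadamard gate $H$ exactly. These gates are universal for BQP~\cite{shi,aharonov}.

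Both reductions start from $m$ disjoint blocks of positions, with $x$ proportional to the indicator vector of the first positions of the blocks. For $g$ preserving each block, let $v_j(g)$ be $1$ if $g$ fixes the first position of block $j$, and $0$ otherwise. Then $k_0=\frac1m\sum_jv_j$. Since $v_j^2=v_j$,
\begin{equation}\label{eq:coupon}
f_\ell(k_0)=\sum_{S\subseteq\{1,\dots,m\}}P_\ell(S)\prod_{j\in S}v_j .
\end{equation}
Here $P_\ell$ is the law of the set of values seen in $r$ uniform draws from $\{1,\dots,m\}$, when $r$ has generating function $f_\ell$. This is how the activation turns $n$ features into a tensor product of $m$ systems.

\subsection{Critical case}

\begin{theorem}\label{thm:bqp}
If $f$ is admissible and $\chi=1$, then $\Pred(f)$ is BQP-hard. This holds with orthogonal filters, two training points and $\epsilon=1/2$.
\end{theorem}

\begin{proof}
We are given a circuit on $m$ qubits, made of the gates above and started in $\ket{0^m}$. Its output $\rho$ satisfies $|\tr(\rho Z_1)|\ge0.9$, and we must find the sign. Let $\eta$ be a small absolute constant and $D=\lceil m/\eta^2\rceil$. We use $m$ blocks of $D+4$ positions and work on $(S_{D+4})^m$. The first four positions of each block hold a qubit.

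\emph{Idle layers.} The network begins with $\ell$ idle layers. Put $\delta=\delta_\ell$ and $v=\prod_jv_j$. In Eq.~\eqref{eq:coupon}, $P_\ell(\emptyset)=1-\delta$. Let $i=\lceil m/\lambda\rceil$, so that $1-1/m\le f_i(0)$ by Lemma~\ref{lem:const}. The probability that $S$ is nonempty and misses a given block is
\begin{equation*}
f_\ell(1-1/m)-f_\ell(0)\le\delta_\ell-\delta_{\ell+i}\le iA\delta^{1+\alpha},
\end{equation*}
by Eq.~\eqref{eq:basic}. A union bound gives
\begin{equation}\label{eq:start}
\|k_\ell-1-\delta[v]\|\le2miA\delta^{1+\alpha}.
\end{equation}

\emph{Preparing the qubits.} The kernel $v$ belongs to the vector $\mathbf e_1^{\otimes m}$ in $(\mathbb R^{D+4})^{\otimes m}$. Filters preserve the sum of the coordinates, so they cannot map $\mathbf e_1$ exactly to $\ket0$. We spread that sum over the $D$ extra positions instead. For $0\le j\le D$, let $\psi_j\in\mathbb R^{D+4}$ have first two coordinates
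\begin{equation*}
\tfrac12\Big(1-\tfrac jD\pm\sqrt{2\big(1-\tfrac j{D^2}\big)-\big(1-\tfrac jD\big)^2}\Big),
\end{equation*}
the value $1/D$ in positions $5,\dots,4+j$, and zeros elsewhere. Every $\psi_j$ has coordinate sum $1$ and norm $1$. Moreover $\psi_0=\mathbf e_1$ and $\langle0|\psi_D\rangle=\sqrt{1-1/D}$.

The vectors $\psi_{j-1}$ and $\psi_j$ differ in only three coordinates, on which they have the same sum and norm. They are therefore related by a rotation of these coordinates about $(1,1,1)$. If $s$ is a $3$-cycle on them, such rotations are the sums $c_0e+c_1s+c_2s^2$ with $\sum c_a=\sum c_a^2=1$. This circle has a rational parametrization, so we can efficiently approximate each rotation to error $\eta/(mD)$ by an orthogonal filter.

After $mD$ such filters the vector is within $\mathcal O(\eta)$ of $\ket{0^m}$. We then append the gates of the circuit. Let $T$ be the total number of these filters, which does not depend on $\ell$. Together they map $v$ to a kernel whose values on $Q^m$ are within $\mathcal O(\eta)$ of those of $u_\rho$.

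\emph{Readout.} By Lemma~\ref{lem:const}, a polynomially large $\ell$ ensures $2A(mi+T)\delta^\alpha\le\eta$, and $\delta$ is then still inverse-polynomial. Eq.~\eqref{eq:start} and Lemma~\ref{lem:linear} give
\begin{equation*}
k_L(g)=1+\delta\big(u_\rho(g)-1+\mathcal O(\eta)\big),\qquad g\in Q^m .
\end{equation*}
Take the training nodes $Z_1$ and $\zeta_1Z_1$ with labels $+1$ and $-1$, the test node $e$, and an inverse-polynomial $\sigma^2\le\eta\delta$. Since $(1,-1)$ is an eigenvector of $K$,
\begin{equation*}
\bar z_*=\frac{k_L(Z_1)-k_L(\zeta_1Z_1)}{1+\sigma^2-k_L(\zeta_1)}=\tr(\rho Z_1)+\mathcal O(\eta).
\end{equation*}
For small $\eta$, this has the required sign and modulus above $1/2$.
\end{proof}

\subsection{Chaotic case}

From now on $\chi>1$. Idle layers no longer bring the kernel close to $1$, so we need a filter that does. Call a set of positions \emph{unused} if $x$ vanishes on it and no earlier filter moves any of its points. For a central involution $\zeta$ of a group $\Gamma$, write $\nu_\pm(g)=\frac12(\nu(g)\pm\nu(\zeta g))$. If $\nu$ is a kernel, so are $\nu_\pm$.

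\begin{lemma}\label{lem:split}
Let $\Gamma$ be a group of permutations of a set $I$ of positions, with a central involution $\zeta$. Let $J$ be a disjoint unused set of the same size, carrying a second copy of $\Gamma$. Let $\cos\theta$ and $\sin\theta$ be rational. There is an orthogonal filter of size at most $4$ that turns the current kernel $k$ into one whose restriction to $\Gamma\times\Gamma$ is
\begin{equation}\label{eq:split}
k_+(g)+\cos^2\!\theta\;k_-(g)+\sin^2\!\theta\;k_-(h).
\end{equation}
\end{lemma}

\begin{proof}
The kernel equals $1$ on permutations of $J$. This holds for $k_0$, and it is preserved by $f$ and by filters that commute with those permutations. So if $k(g)=\langle\psi,g\psi\rangle$ on $S_n$, every permutation of $J$ fixes $\psi$.

Let $s$ be the involution exchanging $I$ and $J$, and write $\bar h=shs$. The element $t=s\bar\zeta$ satisfies $t^{-1}=s\zeta$ and $t^2=\zeta\bar\zeta$, so it has order $4$. Take
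\begin{equation*}
w=\frac{e+t^2}2+\cos\theta\,\frac{e-t^2}2+\sin\theta\,\frac{t-t^{-1}}2 .
\end{equation*}
It acts as $1$ where $t=\pm1$ and as $\cos\theta\pm\mathrm i\sin\theta$ where $t=\pm\mathrm i$, so it is an orthogonal filter. With $\psi_\pm=(\psi\pm\zeta\psi)/2$,
\begin{equation*}
w\psi=\psi_++\cos\theta\,\psi_-+\sin\theta\,s\psi_- .
\end{equation*}
The three terms have eigenvalues $(+,+)$, $(-,+)$ and $(+,-)$ under the central pair $(\zeta,\bar\zeta)$. All cross terms in $\langle w\psi,g\bar h\,w\psi\rangle$ therefore vanish. The diagonal terms give Eq.~\eqref{eq:split}, because $sg\bar hs=\bar gh$ and the barred elements fix $\psi_\pm$.
\end{proof}

We call the linear map in Eq.~\eqref{eq:split} a \emph{split}, and the map $\nu\mapsto\nu_-$ a \emph{selection} on $\zeta$. A \emph{routine} is a sequence of gates~\eqref{eq:gate}, splits and selections that begins with a selection. Restrictions to subgroups may be inserted freely. A routine defines a linear contraction $\mathcal R$ that sends kernels to kernels. The network can run any routine at a small scale $\gamma$.

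\begin{lemma}\label{lem:routine}
Suppose that the next filter will act on the normalized kernel $k$, and that enough unused positions are available. Let $\mathcal R$ be a routine with $T+1$ steps, and let $0<\gamma\le1/2$. The next $T+1$ filters can be chosen so that the resulting kernel $k'$ satisfies
\begin{equation*}
\|k'-1-\gamma[\mathcal Rk]\|\le(2AT+2)\gamma^{1+\alpha}.
\end{equation*}
They can be computed in time polynomial in the description of $\mathcal R$ and $\log(1/\gamma)$.
\end{lemma}

\begin{proof}
A split followed by restriction to the new copy of $\Gamma$ is the map $\nu\mapsto\nu(e)+\sin^2\!\theta\,[\nu_-]$. We use it for every selection.

For the first selection choose $\beta=\sin^2\theta$ with $\gamma-\gamma^2\le\beta\chi^T\le\gamma$. This can be done efficiently, since the circle has a rational parametrization and $\chi=F(t)/t+\mathcal O(t^\alpha)$ is computable. The result is exactly $1+[\beta k_-]$. For later selections take $\sin\theta=1$. The output then differs from $\nu_-$ by a constant. Every step sends constants to constants, so this difference disappears under $[\,\cdot\,]$.

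Lemma~\ref{lem:linear} with $\nu=\beta k_-$ now gives $\|k'-1-\beta\chi^T[\mathcal Rk]\|\le2AT\gamma^{1+\alpha}$. Replacing $\beta\chi^T$ by $\gamma$ adds at most $2\gamma^2$.
\end{proof}

Amplifying a small deviation produces a quadratic term of constant weight. Fix a rational $\tau\in(0,1/2]$ with $A\tau^\alpha\le(\chi^\alpha-1)/2$.

\begin{lemma}\label{lem:amplify}
Let $\ell\ge1$ and $\delta=\tau\chi^{-\ell}$, and write $f_\ell(1-\delta+\delta t)=\sum_jp_jt^j$. The $p_j$ form a probability distribution with $p_1\ge\tau/2$ and $p_2\ge f''(1/2)\tau^2/(8\chi^2)>0$.
\end{lemma}

\begin{proof}
A composition of probability generating functions is again one. We have $1-f_i(1-\delta)\le\chi^i\delta$. For $i\le\ell$, the chain rule and Eq.~\eqref{eq:basic} give
\begin{equation*}
f_i'(1-\delta)\ge\chi^i\Big(1-A\sum_{a<\ell}(\chi^a\delta)^\alpha\Big)\ge\chi^i/2 .
\end{equation*}
This bounds $p_1=\delta f_\ell'(1-\delta)$. For $p_2=\delta^2f_\ell''(1-\delta)/2$, use $f_\ell''\ge f''(f_{\ell-1})(f_{\ell-1}')^2$ and $f_{\ell-1}(1-\delta)\ge1/2$.
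\end{proof}

\begin{theorem}\label{thm:pspace}
If $f$ is admissible and $\chi>1$, then $\Pred(f)$ is PSPACE-hard. This holds with orthogonal filters, one training point, $\sigma^2=1$, and a constant $\epsilon$ depending only on $f$.
\end{theorem}

\begin{proof}
Given a Boolean circuit $\Phi:\{0,1\}^d\to\{0,1\}^d$, it is PSPACE-hard to find the first bit $b$ of the iterate $\Phi^{2^d}(0^d)$. Indeed, $\Phi$ can advance the configuration of a polynomial-space machine by one step. The network will have stages $0,\dots,d$, and stage $i$ will store the graph of $\Phi^{2^i}$.

\emph{Encoding.} A \emph{record} is an $m$-bit string with four parts: an input and an output of $d$ bits each, a tag of $\kappa$ triples of bits, and a workspace of $\mathcal O(d+\kappa)$ bits. A tag is \emph{valid} if every triple has the form $(c,c',cc')$. Let $\mu_i$ be the distribution of a record with uniform input $y$, output $\Phi^{2^i}(y)$, an independent uniform valid tag, and zero workspace.

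We regard a distribution $\mu$ as a diagonal density matrix. Then $u_\mu(g)$ vanishes unless $\hat g$ is diagonal, in which case it is a Fourier coefficient of $\mu$ times the sign of $\hat g$. For odd $j$ it follows that $u_\mu^j=u_{\mu^{*j}}$, where $\mu^{*j}$ is the law of the XOR of $j$ independent samples. For even $j$, including $j=0$, selection on $\zeta_1$ annihilates $u_\mu^j$.

The tag suppresses the odd powers $j\ge3$. The XOR of $j$ valid triples is valid exactly when $\sum_{a\ne a'}c_ac'_{a'}=0$ over $\mathbb F_2$. For odd $j$ this bilinear form has rank $j-1$, so it vanishes with probability $(1+2^{1-j})/2\le5/8$. A sample from $\mu_i^{*j}$ thus has a valid tag with probability at most $(5/8)^\kappa$.

Splitting $u_{\mu_i}$ at $\zeta_1$ with $\cos\theta=3/5$ gives
\begin{equation*}
U_i(g,h)=\tfrac9{25}u_{\mu_i}(g)+\tfrac{16}{25}u_{\mu_i}(h).
\end{equation*}
Let $\ell$ be chosen below and $\delta=\tau\chi^{-\ell}$. For $i<d$, the kernel $k$ at the end of stage $i$ will satisfy
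\begin{equation}\label{eq:inv}
\|k-1-\delta[U_i]\|\le\delta\eta_i
\end{equation}
on a copy of $Q^m\times Q^m$, with a small error $\eta_i$. We write $T$ for an upper bound on the lengths of all the routines used.

\emph{Stage $0$.} Take a circuit on $m'$ qubits that prepares $\mu_0$ on $m$ of them. It makes uniform bits with Hadamard gates, computes the record reversibly, and copies it to other qubits so that the reduced state is diagonal. Use $m'$ blocks of four positions, and apply $f$ a total of $\ell_0=\lceil\log_2m'\rceil$ times before the first nontrivial filter.

The routine first selects on $\zeta_1,\dots,\zeta_{m'}$. Selection on $\zeta_j$ annihilates the terms of Eq.~\eqref{eq:coupon} with $j\notin S$, and it maps $v_j$ to $\frac12\bra0\hat g_j\ket0$. What remains is the kernel of $\ket{0^{m'}}$ multiplied by
\begin{equation*}
\omega_0=2^{-m'}P_{\ell_0}(\{1,\dots,m'\}).
\end{equation*}
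The routine then runs the circuit, restricts to the record, and splits. Its output is exactly $\omega_0U_0$. Lemma~\ref{lem:routine} with $\gamma=\delta/\omega_0$ gives Eq.~\eqref{eq:inv} with
\begin{equation*}
\eta_0=\omega_0^{-1}(2AT+2)(\delta/\omega_0)^\alpha .
\end{equation*}
To bound $\omega_0$, fix $r\ge2$ with $a_r>0$. The number $R=r^{\ell_0}$ is at least $m'$ and polynomial in $m'$. Exactly $R$ draws occur with probability at least $a_r^R$, and they cover all blocks with probability at least $(m')^{-m'}$. Hence $\log(1/\omega_0)$ is polynomial in $m'$.

\emph{Stage $i+1$.} We insert $\ell-1$ idle layers, so that $f$ is applied $\ell$ times before the next filter. By Eqs.~\eqref{eq:lip} and~\eqref{eq:inv}, the kernel is then within $\tau\eta_i\le\eta_i$ of
\begin{equation}\label{eq:square}
\sum_jp_jU_i^j=\sum_{j,j'}p_{jj'}\,u_{\mu_i}(g)^j\,u_{\mu_i}(h)^{j'} .
\end{equation}
The $p_{jj'}$ form a probability distribution, and $p_{11}=\frac{288}{625}p_2$. Now run the following routine.
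\begin{enumerate}
\item Select on $\zeta_1$ in each of the two factors.
\item Compute a flag bit reversibly in the workspace of the second record. It equals $1$ when both tags are valid and the output of the first record equals the input of the second.
\item Form a new record from the input, tag and workspace of the first record and the output of the second. Restrict to its group $Q^m$ together with the element $Z$ of the flag, which is central in this subgroup.
\item Select on that $Z$, which keeps the part with flag $1$. Restrict to $Q^m$ and split as above.
\end{enumerate}
After step 1, only terms with $j,j'$ odd remain in Eq.~\eqref{eq:square}. Each describes two independent records with laws $\mu_i^{*j}$ and $\mu_i^{*j'}$. For $j=j'=1$, the flag equals $1$ with probability $2^{-d}$ whatever the first record is, and the new record then has law $\mu_{i+1}$. In every other term the flag equals $1$ with probability at most $(5/8)^\kappa$.

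The routine therefore maps Eq.~\eqref{eq:square} to $\omega U_{i+1}$ plus a kernel of norm at most $(5/8)^\kappa$, where $\omega=2^{-d}p_{11}$. Lemma~\ref{lem:routine} with $\gamma=\delta/\omega$ gives Eq.~\eqref{eq:inv} with
\begin{equation}\label{eq:eta}
\eta_{i+1}=\frac{2\eta_i+2(5/8)^\kappa+(2AT+2)(\delta/\omega)^\alpha}{\omega}.
\end{equation}

In the last stage, the flag also requires that the input of the first record be $0^d$ and that the output of the second begin with $1$. There we take $\omega=4^{-d}p_{11}$. The same argument gives $\|k-1-b\delta[U]\|\le\delta\eta_d$, where $U$ is the split of some $u_\mu$. In particular, $U(g_*)=-1$ at $g_*=(\zeta_1,\zeta_1)$.

\emph{Parameters.} By Lemma~\ref{lem:amplify}, $\omega\ge2^{-\mathcal O(d)}$ in every stage, uniformly in $\kappa$ and $\ell$. Eq.~\eqref{eq:eta} then implies
\begin{equation*}
\eta_d\le2^{\mathcal O(d^2)}\big(\eta_0+(5/8)^\kappa+T\delta^\alpha\big).
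\end{equation*}
First choose $\kappa=\mathcal O(d^2)$ so that the middle term contributes at most $\tau/8$. This fixes $m$, $m'$, $T$ and $\omega_0$, none of which depends on $\ell$. Then choose a polynomially large $\ell$ so that every $\gamma$ is at most $1/2$ and $\eta_d\le\tau/4$.

There are polynomially many splits and selections, each using polynomially many new positions, so $n$ and $L$ are polynomial. The scales $\gamma$ can be computed to polynomially many bits in polynomial time. For $\omega_0$ we use inclusion--exclusion,
\begin{equation*}
2^{m'}\omega_0=\sum_j(-1)^j\binom{m'}jf_{\ell_0}(1-j/m').
\end{equation*}
For $p_2$ we take a second divided difference of $\sum_jp_jt^j$ at $t=0$ with an exponentially small step. The error is of the order of the step, because $\sum_jp_j=1$.

\emph{Readout.} The network ends with $\ell$ idle layers. If $b=0$, Eq.~\eqref{eq:lip} gives $k_L(g_*)\ge1-\tau/4$. If $b=1$, it gives
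\begin{equation*}
k_L(g_*)\le\sum_j(-1)^jp_j+\frac\tau4\le1-2p_1+\frac\tau4\le1-\frac{3\tau}4 .
\end{equation*}
With the single training node $e$, label $1$ and $\sigma^2=1$, the posterior mean at $g_*$ is $k_L(g_*)/2$. An estimate with error below $\tau/8$ determines $b$.
\end{proof}

\section{Conclusions}

For infinitely wide networks on Cayley graphs of $S_n$ with an admissible activation, the worst-case complexity of Bayesian prediction is determined by the slope $\chi$. The ordered phase is easy because the kernel becomes constant, to inverse-polynomial accuracy, after logarithmically many layers. The chaotic phase is beyond quantum computers unless BQP contains PSPACE. At the boundary a layer consumes on average one copy of the previous layer's state per attempt, and prediction is exactly as hard as quantum computation. In this setting the goal of Ref.~\cite{zhao}, a layer-by-layer quantum speedup without quantum random access memory, is attained at the edge of chaos, provided quantum computers are more powerful than classical ones.

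The symmetry of the graph and its features makes the prior variance equal at all nodes. On other graphs the recursion also involves the diagonal outer products considered in Ref.~\cite{zhao}, and we do not know whether a cost polynomial in the depth is then possible. It is also open whether the critical problem remains hard for nonnegative filters, or for random ones.

\end{document}
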